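# THE POINT DENSITY OF THE VECTOR QUANTIZATION ALGORITHM WITH CONSTANT STEP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Competitive Learning Vector Quantization algorithm approximates a density $f$ on $[0,1]$ by finitely many points. At each iteration, the point nearest to a random input moves a fraction $\varepsilon$ of the way towards it. Optimal quantizers have an asymptotic point density proportional to $f^{1/3}$. We prove that the stationary algorithm with constant step $\varepsilon$ has instead a point density proportional to

$$f^{\gamma},\qquad \gamma=\frac{2-\varepsilon}{6-2\varepsilon}.$$

We also obtain its asymptotic distortion, whose ratio to the optimal one is unbounded in $f$ for every $\varepsilon$. Finally, we show that $N$ points need of the order of $N^3$ iterations to reach this density.

*Keywords:* vector quantization; constant step; invariant distribution; magnification exponent; hydrostatic limit

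AMS Subject Classification: Primary 60K35; 60J05. Secondary 62L20; 65C05

## 1. Introduction and mathematical framework

Ben Alaya and Pagès [1] use the shift method to compute expectations of stopping functionals of a Markov chain under an unknown invariant distribution. Their last test case is the Competitive Learning Vector Quantization (CLVQ) algorithm with constant step and uniform inputs. They start it from the optimal quantizer $x^*$, and their functional is the hitting time of a neighbourhood of $x^*$. Even with ten points, they find that thousands of preliminary iterations are needed to approach stationarity.

This experiment suggests a question. *When the inputs are not uniform and the points are many, does the stationary algorithm lie near $x^*$ at all?* We will see that it does not, and we will find where it lies.

Let $f\in C^1([0,1])$ be a strictly positive probability density and let $\varepsilon\in(0,1]$. The state space is

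$$\Sigma_N:=\{x:\ 0\le x_0\le\dots\le x_N\le1\}.$$

At each iteration an independent input $\omega$ with density $f$ is drawn, and the nearest point $x_i$ is replaced by $x_i+\varepsilon(\omega-x_i)$. Among coinciding points, we move the last one if $\omega$ is on their right and the first one otherwise. This defines a Feller chain $(X^k)_{k\ge0}$ on a compact space. We denote its transition by $P$ and any of its invariant distributions by $\nu_N$. The algorithm is a stochastic gradient descent for the distortion

$$\mathcal E(x):=\int_0^1\min_i(x_i-u)^2f(u)\,du .$$

Set $I_p:=\int_0^1f^p$. The earlier results fall into three groups.

1. For fixed $N$ and $\varepsilon<1/2$, the chain is Doeblin recurrent. As $\varepsilon\to0$, its invariant distribution concentrates on the critical points of $\mathcal E$ (see [2, 6] and [1, Section 7.2], and [3] in higher dimension).

2. If $x^*$ minimizes $\mathcal E$ on $\Sigma_N$, then $N^2\mathcal E(x^*)\to I_{1/3}^3/12$, and the empirical measure of $x^*$ converges to the density $f^{1/3}/I_{1/3}$ (see [12] and [8, Theorems 6.2 and 7.5]).

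3. Power laws for the point density, called magnification laws, have been derived for Kohonen's algorithm and its variants [9, 10, 11]; see [4] for a critical discussion. They are obtained by equating the mean update at a fixed configuration to zero, so the size of a constant step plays no part in them.

We know of no earlier result on $\nu_N$ as $N\to\infty$ with $\varepsilon$ fixed. Set

$$\gamma:=\frac{2-\varepsilon}{6-2\varepsilon},\qquad H(u):=\frac1{I_\gamma}\int_0^uf^\gamma,\qquad \Delta(x):=\max_i\Big|H(x_i)-\frac iN\Big| .$$

Our main result, Theorem 1, is that $\nu_N(\Delta)\to0$. The exponent $\gamma$ decreases from $1/3$ to $1/4$ as $\varepsilon$ goes from $0$ to $1$. Theorem 2 gives the limit of $N^2\nu_N(\mathcal E)$, and Theorem 3 identifies $N^3$ as the time scale on which the density is reached.

Here is the heuristic reason. Where the mean gap between neighbouring points is $\ell$, the gaps keep fluctuating, with moments $a_p\ell^p$. The mean drift vanishes when

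$$a_2(f\ell^2)'=\tfrac13a_3f'\ell^2 .$$

Rigid gaps would give $a_2=a_3$ and $\ell\propto f^{-1/3}$. We have no formula for the true law of the gaps, but an exact identity yields $a_3/a_2=3/(3-\varepsilon)$, and so $\ell\propto f^{-\gamma}$.

At the formal value $\varepsilon=2$, with uniform inputs, the gaps follow the symmetric stick process studied by Feng, Iscoe and Seppäläinen [5], which has product invariant measures. No such measures are available here. We rely instead on the $L^2$ coupling of height functions that Funaki and Spohn [7] used for the $\nabla\varphi$ interface model.

Section 2 contains a Lyapunov estimate and a coupling inequality. Section 3 treats uniform inputs on a ring, and Section 4 shows that the algorithm looks locally like such a ring. The density and the distortion are obtained in Section 5. Section 6 returns to the simulation problem of [1].

Throughout, $c$ and $C$ are positive constants depending only on $f$ and $\varepsilon$. We write $U\asymp U'$ when $cU\le U'\le CU$, and $\operatorname{osc}$ stands for maximum minus minimum. The symbol $\varpi$ denotes a bounded non-decreasing function with $\varpi(0+)=0$. Finally,

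$$\kappa:=1-\frac\varepsilon3,\qquad \beta:=\frac1{3\kappa}=1-2\gamma .$$

## 2. Some preliminary estimates

For $x\in\Sigma_N$ and $1\le i\le N$, set $d_i:=x_i-x_{i-1}$ and $g_i:=Nd_i$. Write $\langle u_i\rangle:=N^{-1}\sum_{i=1}^Nu_i$ and

$$D(x):=\langle g_i^3\rangle+D_\partial(x),\qquad D_\partial(x):=N^2\big(x_0^3+(1-x_N)^3\big).$$

Then $D\asymp N^2\mathcal E$, and Hölder's inequality gives

$$|x_i-x_j|\le D(x)^{1/3}(|i-j|/N)^{2/3}.\tag{1}$$

We let the inputs arrive at the times of a Poisson process of rate $N^3$. The resulting process $x(t)$ has generator $\mathcal L:=N^3(P-\mathrm{Id})$.

### 2.1. A family of Lyapunov functions

Fix $\lambda$ with $\lambda\min H'=1+2\|f'/f\|_\infty$, and set

$$\varphi(s,u):=f(u)^{-\beta}\sinh\big(\lambda(H(u)-s)\big),\qquad w(s,u):=\frac{\varepsilon\lambda}8f(u)^{2\gamma}\cosh\big(\lambda(H(u)-s)\big).$$

For $s\in\Sigma_N$, define

$$V_s(x):=\frac1N\sum_{i=0}^N\int_{H^{-1}(s_i)}^{x_i}\varphi(s_i,u)\,du\ \asymp\ \frac1N\sum_{i=0}^N\big(x_i-H^{-1}(s_i)\big)^2 .$$

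When $s_i=i/N$ we simply write $V$, and we put $w_i:=w(i/N,x_i)$.

**Lemma 1.** *(a) For all $s,x\in\Sigma_N$, $\ \mathcal LV_s(x)\le-cD(x)+CD(s)$.*

*(b) One has $\mathcal LV=\langle B_i\rangle-\langle A_i\rangle-A_\partial$, where $A_i\ge cg_i^3$, $A_\partial\ge cD_\partial$, and*

$$|A_i-\kappa H'(x_i)w_ig_i^3|\le\varpi(d_i)g_i^3,\qquad |B_i-w_ig_i^2|\le\frac CN(g_i^2+g_i^3).$$

*Proof.* Write $d=d_i$ and $\iint$ for $\int_0^{d/2}dv\int_0^{\varepsilon v}du$. The inputs falling in the $i$th gap contribute $(B_i-A_i)/N$ to $\mathcal LV_s$, where

$$\begin{aligned}
A_i&:=N^3\iint\big[f(x_i-v)\varphi(s_i,x_i-u)-f(x_{i-1}+v)\varphi(s_i,x_{i-1}+u)\big],\\
B_i&:=N^3\iint f(x_{i-1}+v)\big[\varphi(s_{i-1},x_{i-1}+u)-\varphi(s_i,x_{i-1}+u)\big].
\end{aligned}$$

Elementary integration gives

$$\iint1=\frac{\varepsilon d^2}8,\qquad\iint(d-2v)=\frac{\varepsilon d^3}{24},\qquad\iint(d-2u)=\frac{\kappa\varepsilon d^3}8 .$$

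The first identity yields $0\le B_i\le CN^3d^2(s_i-s_{i-1})$, as well as the estimate for $B_i$ in (b). The other two and a first order expansion yield

$$\Big|A_i-\frac{\varepsilon g_i^3}8\Big(\frac13f'\varphi+\kappa f\partial_u\varphi\Big)(s_i,x_i)\Big|\le\varpi(d)g_i^3 .$$

Since $\kappa\beta=1/3$, the terms containing $f'$ cancel. What remains is the estimate for $A_i$ in (b).

To bound $A_i$ from below for gaps of any size, write $\varphi=\varphi_+-\varphi_-$ with $\varphi_\pm:=\frac12f^{-\beta}e^{\pm\lambda(H-s)}$. As $u\le v$ and $\beta\le1$, the choice of $\lambda$ ensures that

$$\pm\log\frac{f(x_i-v)\varphi_\pm(s_i,x_i-u)}{f(x_{i-1}+v)\varphi_\pm(s_i,x_{i-1}+u)}\ge d-2u .$$

The integrand of $A_i$ is therefore at least $c(d-2u)$, and $A_i\ge cg_i^3$.

The inputs in $[0,x_0]$ contribute

$$-N^2\int_0^{x_0}dv\int_0^{\varepsilon v}f(x_0-v)\varphi(s_0,x_0-u)\,du\le N^2(-cx_0^3+Cs_0x_0^2),$$

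because $\varphi(s_0,u)\ge cu-Cs_0$. The right end is symmetric. This completes (b), where $s_0=0$ and $s_N=1$. For general $s$, Hölder's inequality bounds the sum of the positive terms by $CD(x)^{2/3}D(s)^{1/3}$, and (a) follows. ∎

**Lemma 2.** *For all $s,x\in\Sigma_N$ and $t,\delta>0$,*

$$\mathbb E_x\frac1N\sum_i(x_i(t)-x_i)^2\le CtD(x),\tag{2}$$

$$\mathbb P_x\Big(\sup_{u\le t}V_s(x(u))\ge V_s(x)+CtD(s)+\delta\Big)\le e^{-c\delta N}.\tag{3}$$

*Moreover, given $L,\delta>0$, there are $\eta_0,c_0>0$ such that, for $N$ large and $D(x)\le L$,*

$$\mathbb P_x\Big(\sup_{t\le\eta_0}\max_i|x_i(t)-x_i|>\delta\Big)\le e^{-c_0N}.\tag{4}$$

*Proof.* For (2), apply Lemma 1(a) with $s_i=H(x_i)$, so that $V_s(x)=0$ and $D(s)\le CD(x)$.

A gap or end interval of length $d$ receives inputs at rate at most $CN^3d$, and each of them changes $NV_s$ by at most $Cd$. Hence, for a small enough constant $\vartheta>0$,

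$$e^{-\vartheta NV_s}\mathcal Le^{\vartheta NV_s}\le\vartheta N(\mathcal LV_s+C\vartheta D)\le C\vartheta ND(s).$$

The maximal inequality for positive supermartingales gives (3).

Now let $D(x)\le L$, and let $x'\in\Sigma_N$ satisfy $x'_i>x_i+\delta$ for some $i$. For $N$ large we have $x_N\ge1-\delta/2$, so $x_N-x_i\ge\delta/2$. By (1), at least $(\delta/2)^{3/2}L^{-1/2}N$ indices $j\ge i$ satisfy $x_j\le x_i+\delta/2$. For these, $x_j'-x_j\ge\delta/2$. The case $x'_i<x_i-\delta$ is symmetric. So, with $s_i=H(x_i)$, $V_s(x')$ is bounded below by a positive constant depending on $L$ and $\delta$, and (4) follows from (3). ∎

### 2.2. A coupling inequality

Set $j(g,u):=\varepsilon(g/2-u)_+$. Integrating over $u>0$,

$$\int j=\frac{\varepsilon g^2}8,\qquad\int j^2=\frac{\varepsilon^2g^3}{24},\qquad\int\big(j(g,u)-j(g',u)\big)^2\le\frac{\varepsilon^2}{16}(g-g')^2(g+g').\tag{5}$$

The inequality holds because the difference has constant sign and modulus at most $\varepsilon|g-g'|/2$.

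Consider a non-decreasing array $(y_i)$ with gaps $g_i=y_i-y_{i-1}$. We say that it follows the *gap rule* with intensities $\rho_i^\pm$ if, for every $i$,

- $y_{i-1}$ increases by $j(g_i,u)$ at rate $\rho_i^+(u)\,du$;
- $y_i$ decreases by $j(g_i,u)$ at rate $\rho_i^-(u)\,du$.

We call $u$ the *mark* of the jump. In the algorithm, it is the rescaled distance from the input to the midpoint of the gap.

**Lemma 3.** *Let $(y_i)$ and $(y_i')$, $0\le i\le2K$, follow the gap rule, the end points being allowed further jumps. Let $y'$ have a constant intensity $\rho$, and let $y$ have state-dependent intensities with*

$$|\rho_i^\pm-\rho|\le\delta,\qquad|\rho_i^+-\rho_i^-|\le\delta'g_i .$$

*Assume that all intensities lie in $[\min f,\max f]$ and that the arrays share their marks at rate $\min(\rho,\rho_i^\pm)$. Set $\chi_i:=1-|i-K|/K$. Let $z$ be $y-y'$ minus its $\chi$-weighted mean, and let $W:=\sum\chi_iz_i^2$. Then the generator $\mathcal A$ of the pair satisfies*

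$$\mathcal AW\le-c\sum_i\chi_i|g_i-g_i'|^3+\frac{C|z|_\infty}K\sum_i(g_i+g_i')^2+C\Big(\delta+\delta'|z|_\infty+\frac1K\Big)\sum_i(g_i+g_i')^3 .$$

*Proof.* The weighted mean minimizes the weighted sum of squares, so freezing it during a jump can only increase the new value of $W$. The end points have weight zero. The $i$th gap therefore contributes at most

$$2\chi_{i-1}z_{i-1}(b^+-b')-2\chi_iz_i(b^--b')+\chi_{i-1}q^++\chi_iq^- .$$

Here $b^\pm:=\int j(g_i,u)\rho_i^\pm(u)\,du$ and $b':=\rho\varepsilon g_i'^2/8$, while $q^\pm$ are the squared jumps of $y-y'$ integrated against their rates. By (5),

$$q^\pm\le\frac{\rho\varepsilon^2}{16}(g_i-g_i')^2(g_i+g_i')+C\delta(g_i+g_i')^3 .$$

Replace successively $\chi_{i-1}$ by $\chi_i$, $b^+$ by $b^-$, and $b^-$ by $\rho\varepsilon g_i^2/8$. These quantities change by at most $1/K$, $\delta'g_i^3$ and $\delta g_i^2$ respectively, which accounts for the error terms. Since $z_i-z_{i-1}=g_i-g_i'$, the remaining expression is

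$$-\rho\chi_i\Big(\frac\varepsilon4-\frac{\varepsilon^2}8\Big)(g_i-g_i')^2(g_i+g_i')\le-\frac{\rho\varepsilon}8\chi_i|g_i-g_i'|^3 .\qquad∎$$

## 3. Uniform inputs on a ring

Let $R\ge2$. The *ring* of size $R$ is a non-decreasing array $(Y_i)_{i\in\mathbb Z}$ with $Y_{i+R}=Y_i+R$. It follows the gap rule with intensity $1$, each jump being repeated periodically. Its gaps $G_i$ form a Feller process on a compact simplex, so they have a stationary law that is invariant under rotation. We fix one such law and set

$$a_p(R):=\mathbb EG_1^p,\qquad Z_i:=Y_i-i .$$

Note that $\mathbb EG_1=1$, that $Z$ is periodic, and that $\operatorname{osc}Z\le R$.

**Proposition 1.** *(a) $a_2(R)=\big(\kappa+\frac\varepsilon{3R}\big)a_3(R)$, and $1\le a_2(R)\le1/\kappa$.*

*(b) $\mathbb E(\operatorname{osc}Z/R)^3\le CR^{-1/18}$.*

*(c) The limits $a_p:=\lim_Ra_p(R)$ exist for $p=2,3$. In particular $a_2=\kappa a_3$ and $\kappa^{-1}\le a_3\le\kappa^{-2}$.*

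*Proof.* All sums run over one period, and a bar denotes the mean over a period.

(a) The sum $\sum Z_i$ is a martingale. By (5), the generator applied to $\sum(Z_i-\bar Z)^2$ equals

$$\sum\Big(-\frac\varepsilon4(G_i-1)G_i^2+\Big(1-\frac1R\Big)\frac{\varepsilon^2}{12}G_i^3\Big).$$

Its stationary mean is zero, which is the stated identity. The bounds follow from $1\le a_2(R)^2\le a_3(R)\le a_2(R)/\kappa$.

(b) Let $U:=R^{-2}\sum h_iZ_i$, where $|h_i|\le1$ and $\sum h_i=0$. This is a function of the gaps, and it is centred. We first prove that

$$\operatorname{Var}U\le CR^{-1/3}.\tag{6}$$

Let $(S_t)$ be the semigroup of the ring and take $t:=R^{5/2}$. Run two stationary rings $Y,Y'$, independent at time $0$, with the same marks, and let $z:=Y-Y'$. Each jump map preserves the coordinatewise order and commutes with adding a constant. Hence $\operatorname{osc}z$ is non-increasing in time.

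The computation of Lemma 3 with $\chi\equiv1$ has no error terms. It shows that $\sum(z_i-\bar z)^2$, which is at most $4R^3$, has drift at most

$$-c\sum|G_i-G_i'|^3\le-cR^{-2}(\operatorname{osc}z)^3 .$$

Thus $\mathbb E(\operatorname{osc}z(t)/R)^3\le CR^2/t=CR^{-1/2}$. As $|U(Y)-U(Y')|\le\operatorname{osc}z/R$, we get $\operatorname{Var}S_tU\le CR^{-1/3}$.

Next, consider two rings that differ by a single jump of size $j$. Under common marks they remain ordered, so the martingale property gives $\mathbb E\sum|Y_i-Y_i'|=j$ at all times. Such a jump therefore changes every $S_uU$ by at most $j/R^2$. Computing the quadratic variation of the martingale $S_{t-u}U(Y(u))$, $0\le u\le t$, we find

$$\operatorname{Var}U-\operatorname{Var}S_tU\le CtR\,a_3(R)R^{-4}\le CR^{-1/2}.$$

This proves (6).

Let $l:=\lceil R^{17/18}\rceil$. Consider the windows $(n,n+l]$, where $n$ is a multiple of $l$ in $[0,R+2l]$. The mean of $Z-\bar Z$ over a window is of the form $R^2U/l$. Every $i\in[l,l+R)$ has a window on each side lying within distance $2l$. Since $Y$ is non-decreasing, $|Z_i-\bar Z|$ is at most $2l$ plus the largest modulus of these means. So

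$$\mathbb E\max_i|Z_i-\bar Z|\le2l+C\,\frac Rl\cdot\frac{R^{2-1/6}}l\le CR^{17/18}.$$

As $\operatorname{osc}Z\le R$, (b) follows.

(c) Let $R\le R'\le2R$ and $K:=\lfloor R/2\rfloor$. Let stationary rings of sizes $R$ and $R'$ share their marks on the gaps $1,\dots,2K$. Apply Lemma 3 with $\delta=\delta'=0$ and $|z|_\infty\le\operatorname{osc}Z+\operatorname{osc}Z'$. Since $W$ is bounded, (a), (b) and Hölder's inequality give

$$\limsup_{t\to\infty}\frac1{tK}\int_0^t\sum_i\chi_i\,\mathbb E|G_i(u)-G_i'(u)|^3du\le CR^{-1/54}.$$

As $\sum\chi_i=K$, Minkowski's inequality yields $|a_p(R)^{1/p}-a_p(R')^{1/p}|\le CR^{-1/162}$ for $p=2,3$. These bounds are summable along powers of $2$, so both sequences are Cauchy. ∎

## 4. Local equilibrium

A sequence $(\pi_N)$ of laws on $\Sigma_N$ is called *almost invariant* if

$$\epsilon_N:=\sup_{\|U\|_\infty\le1}|\pi_N(\mathcal LU)|\longrightarrow0 .$$

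In this section $x(0)$ has such a law. The law of $x(t)$ then satisfies the same bound, and it is within $t\epsilon_N$ of $\pi_N$ in total variation. Since $V$ is bounded uniformly in $N$, Lemma 1(a) gives, for $N$ large,

$$\sup_t|\mathbb E\,\mathcal LV(x(t))|\le C\epsilon_N,\qquad\sup_t\mathbb ED(x(t))\le C.\tag{7}$$

The *profile* of $x$ is the piecewise affine function equal to $x_i$ at $i/N$. By (1) and (7), the profiles of $x(0)$ are tight in $C([0,1])$. We work along a subsequence on which they converge in law to some $\xi$. By (7) and lower semicontinuity, $\xi$ is non-decreasing and absolutely continuous, and

$$\xi(0)=0,\qquad\xi(1)=1,\qquad\mathbb E\int_0^1\xi'^3<\infty .$$

Fix $L>0$, $\tau\in(0,1)$ and an integer $M\ge3$, and let $K:=\lfloor N/M\rfloor$. For $1\le m<M$, define overlapping blocks and weights by

$$\Lambda_m:=\{(m-1)K,\dots,(m+1)K\},\qquad\chi_i^m:=(1-|i-mK|/K)_+ .$$

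Set $\Omega:=\{D(x(0))\le L\}$ and $\Theta_i:=\mathbf 1_\Omega\sum_m\chi_i^m\in[0,1]$. For a process $U$, write

$$\bar{\mathbb E}U:=\frac1\eta\int_0^\eta\mathbb EU(t)\,dt,\qquad\eta:=\frac\tau{M^2}.$$

In Sections 4 and 5, $o(1)$ denotes a quantity whose modulus vanishes when upper limits are taken in the order

$$N\to\infty,\qquad M\to\infty,\qquad\tau\to0,\qquad L\to\infty .$$

For example, $\mathbb P(\Omega^c)\le C/L$ and $\sum_m\chi_i^m=1$ for $K\le i\le(M-1)K$, so $\mathbb E\langle1-\Theta_i\rangle=o(1)$.

**Proposition 2.** *For $p=2,3$ and every continuous $\psi$ on $[0,1]^2$,*

$$\bar{\mathbb E}\big\langle\Theta_i\,\psi(i/N,x_i)\,g_i^p\big\rangle=a_p\,\mathbb E\int_0^1\psi(s,\xi(s))\,\xi'(s)^p\,ds+o(1).$$

*Furthermore, $\bar{\mathbb E}\langle\Theta_i\varpi(d_i)g_i^3\rangle=o(1)$.*

*Proof. Step 1: the profile is nearly affine on each block.* Let $\ell_m(t)$ be the mean of the $2K$ gaps $g_i(t)$ of $\Lambda_m$, and let

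$$F_m(t):=K^{-1}\operatorname{osc}_{i\in\Lambda_m}\big(Nx_i(t)-i\ell_m(t)\big).$$

Both are bounded by $2M$. Let $\bar\ell_m$ be the mean of $\xi'$ over $J_m:=[(m-1)/M,(m+1)/M]$. As $N\to\infty$, uniformly in $t\le1$, $\ell_m(t)$ converges in law to $\bar\ell_m$. Likewise, $F_m(t)$ converges in law to a variable bounded by $M\int_{J_m}|\xi'-\bar\ell_m|$. Jensen's inequality gives, for every $n\ge1$,

$$\limsup_N\sup_{t\le1}\frac1M\sum_m\mathbb EF_m(t)^3\le4\,\mathbb E\sum_m\int_{J_m}|\xi'-\bar\ell_m|^3\xrightarrow[M\to\infty]{}0,\tag{8}$$

$$\limsup_N\sup_{t\le1}\frac1M\sum_m\mathbb E(2\ell_m(t)-n)_+^3\le\mathbb E\int_0^1(2\xi'-n)_+^3\xrightarrow[n\to\infty]{}0.\tag{9}$$

Set $e_m:=\ell_m(t)-\ell_m(0)$. On $\Lambda_m$, the sequence $N(x_i(t)-x_i(0))$ is within $K(F_m(t)+F_m(0))$ of an affine sequence of slope $e_m$. Hence

$$e_m^2\le C\Big(F_m(t)^2+F_m(0)^2+\frac{N^2}{K^3}\sum_{i\in\Lambda_m}(x_i(t)-x_i(0))^2\Big).$$

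By (2), the last term contributes at most $CM^2\eta L=C\tau L$ to $\bar{\mathbb E}[\mathbf 1_\Omega M^{-1}\sum_me_m^2]$. By (8), this mean is then $o(1)$. Moreover

$$|e_m|^3\le ne_m^2+(2\ell_m(t)-n)_+^3+(2\ell_m(0)-n)_+^3 ,$$

so (9) implies

$$\bar{\mathbb E}\Big[\mathbf 1_\Omega\frac1M\sum_m|e_m|^3\Big]=o(1).\tag{10}$$

*Step 2: the blocks stay small.* Let

$$r:=\sup_{t\le\eta}\max_m\max_{i\in\Lambda_m}|x_i(t)-x_{mK}(0)| .$$

Fix $\delta>0$. By (1) and (4), for $M$ large, $\mathbb P(\Omega\cap\{r>\delta\})$ is exponentially small in $N$. Consequently,

$$0\le U\le CN^3\ \text{ and }\ \bar{\mathbb E}U\le C\quad\Longrightarrow\quad\bar{\mathbb E}[\mathbf 1_\Omega\varpi(r)U]=o(1).\tag{11}$$

Since $d_i\le2r$ when $\Theta_i>0$, this proves the last assertion of the proposition.

*Step 3: each block is coupled with a ring.* Fix $m$ and set $\rho:=f(x_{mK}(0))$. Up to a time factor $N^2$, the array $y_i:=Nx_i$, $i\in\Lambda_m$, follows the gap rule with

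$$\rho_i^\pm(u)=f\Big(\frac{x_{i-1}+x_i}2\mp\frac uN\Big),\qquad u<g_i/2 .$$

Larger marks have no effect, and we give them intensity $\rho$.

Take a stationary ring $Y$ of size $2K$, independent of $x(0)$, and set

$$y_i'(t):=\ell_m(0)\,Y_i\big(N^2\rho\,\ell_m(0)\,t\big).$$

Given $x(0)$, this array follows the gap rule with intensity $\rho$, up to the same factor $N^2$. Its gaps $g'_{m,i}$ satisfy

$$\mathbb E\big[g'_{m,i}(t)^p\mid x(0)\big]=a_p(2K)\,\ell_m(0)^p .\tag{12}$$

Couple $y$ and $y'$ as in Lemma 3, the rings of different blocks being conditionally independent given the path $x(\cdot)$. For $t\le\eta$ the lemma applies with $\delta\le Cr$ and $\delta'=C/N$. We have both $|z|_\infty\le4Nr$ and $|z|_\infty\le K\zeta_m$, where

$$\zeta_m:=F_m(t)+2|e_m|+\ell_m(0)\operatorname{osc}Z/K$$

and $Z$ is read at the current time of the ring. By (8), (10) and Proposition 1(b),

$$\bar{\mathbb E}\Big[\mathbf 1_\Omega\frac1M\sum_m\zeta_m^3\Big]=o(1).\tag{13}$$

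Below, $\sum_{m,i}$ runs over the blocks and their gaps. By (7), (12) and Jensen's inequality, $U:=N^{-1}\sum_{m,i}(g_i+g'_{m,i})^3$ satisfies the assumptions of (11).

Integrate Lemma 3 over $[0,\eta]$ on the event $\Omega$, use $W(\eta)\ge0$ and $W(0)\le K^3\zeta_m(0)^2$, and sum over $m$. This gives

$$\begin{aligned}
c\,\bar{\mathbb E}\Big[\frac{\mathbf 1_\Omega}N\sum_{m,i}\chi_i^m|g_i-g'_{m,i}|^3\Big]\le{}&\frac1{\tau M}\sum_m\mathbb E\zeta_m(0)^2+C\,\bar{\mathbb E}\Big[\frac{\mathbf 1_\Omega}N\sum_{m,i}\zeta_m(g_i+g'_{m,i})^2\Big]\\
&+C\,\bar{\mathbb E}\big[\mathbf 1_\Omega(r+K^{-1})U\big].
\end{aligned}$$

At time $0$ we have $e_m=0$. So, by (8) and Proposition 1(b), the first term on the right vanishes as $N\to\infty$ and then $M\to\infty$, with $\tau$ still fixed. The second is $o(1)$ by (13) and Hölder's inequality. The third is $o(1)$ by (11). The left side is therefore $o(1)$.

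*Step 4: conclusion.* By (11), we may replace $\psi(i/N,x_i(t))$ on block $m$ by $\psi_m:=\psi(m/M,x_{mK}(0))$. By Step 3 and Hölder's inequality, we may then replace $g_i^p$ by $(g'_{m,i})^p$. In view of (12), the quantity to be computed is

$$a_p(2K)\,\frac KN\sum_m\mathbb E\big[\mathbf 1_\Omega\psi_m\ell_m(0)^p\big]+o(1).$$

The indicator can be removed, thanks to (9), the bound $\mathbb P(\Omega^c)\le C/L$ and the inequality $\ell^p\le n^3+(2\ell-n)_+^3$. Letting $N\to\infty$ then gives

$$\frac{a_p}M\sum_m\mathbb E\big[\psi(m/M,\xi(m/M))\,\bar\ell_m^{\,p}\big].$$

As $\mathbb E\int\xi'^3<\infty$, this tends to the announced value when $M\to\infty$. ∎

## 5. The point density and the distortion

**Theorem 1.** *For every almost invariant sequence $(\pi_N)$, and in particular for $\pi_N=\nu_N$, one has $\pi_N(\Delta)\to0$. Hence, under $\nu_N$,*

$$\frac1{N+1}\sum_{i=0}^N\delta_{x_i}\longrightarrow\frac{f(u)^\gamma}{I_\gamma}\,du\quad\text{weakly in probability},\qquad\gamma=\frac{2-\varepsilon}{6-2\varepsilon}.$$

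*Proof.* Let $\xi$ be a limit in law as in Section 4. The part of $D$ that Proposition 2 does not control is

$$\mathcal R:=\bar{\mathbb E}\big[\langle(1-\Theta_i)g_i^3\rangle+D_\partial\big]\ge0 .$$

Lemma 1(b) and Proposition 2 give

$$\bar{\mathbb E}\big[\langle A_i\rangle+A_\partial\big]\ge\kappa a_3\,\mathbb E\int_0^1w(s,\xi)H'(\xi)\,\xi'^3ds+c\mathcal R+o(1).$$

By Hölder's inequality and (7), $\bar{\mathbb E}\langle(1-\Theta_i)g_i^2\rangle\le C(\mathbb E\langle1-\Theta_i\rangle)^{1/3}=o(1)$. Therefore

$$\bar{\mathbb E}\langle B_i\rangle=a_2\,\mathbb E\int_0^1w(s,\xi)\,\xi'^2ds+o(1).$$

The two left sides differ by $o(1)$, by (7). Since $\kappa a_3=a_2$, we obtain

$$a_2\,\mathbb E\int_0^1w(s,\xi)\,\xi'^2\big(H'(\xi)\xi'-1\big)ds+c\mathcal R\le o(1).\tag{14}$$

Set $\sigma:=H\circ\xi$. The integrand in (14) equals

$$\frac{\varepsilon\lambda I_\gamma^2}8\cosh\big(\lambda(\sigma-s)\big)\,\sigma'^2(\sigma'-1).$$

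As $\sigma(s)-s$ vanishes at $0$ and at $1$, we have $\int_0^1\cosh(\lambda(\sigma-s))(\sigma'-1)\,ds=0$. The first term of (14) is thus a positive multiple of

$$\mathbb E\int_0^1\cosh\big(\lambda(\sigma-s)\big)(\sigma'-1)^2(\sigma'+1)\,ds .$$

It is non-negative and does not depend on $N,M,\tau,L$, so it is zero. We conclude that

$$\xi=H^{-1}\ \text{a.s.}\qquad\text{and}\qquad\mathcal R=o(1).\tag{15}$$

The limit is the same along every subsequence, so the profiles converge uniformly in probability to $H^{-1}$. ∎

**Theorem 2.** *There is a constant $a(\varepsilon)$, not depending on $f$, such that*

$$\lim_{N\to\infty}N^2\nu_N(\mathcal E)=\frac{a(\varepsilon)}{12}\,I_\gamma^2\,I_{1-2\gamma},\qquad\frac3{3-\varepsilon}\le a(\varepsilon)\le\Big(\frac3{3-\varepsilon}\Big)^2 .$$

*Proof.* Integration over each gap gives

$$\Big|N^2\mathcal E-\frac1{12}\langle f(x_i)g_i^3\rangle\Big|\le C\langle d_ig_i^3\rangle+CD_\partial .$$

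By stationarity, Proposition 2 and (15),

$$N^2\nu_N(\mathcal E)=\bar{\mathbb E}[N^2\mathcal E]=\frac{a_3}{12}\int_0^1f(\xi)\,\xi'^3ds+o(1),\qquad\xi=H^{-1}.$$

The left side depends on $N$ only, and the integral equals $\int_0^1f/H'^2=I_\gamma^2I_{1-2\gamma}$. Take $a(\varepsilon):=a_3$ and apply Proposition 1(c). ∎

**Remark.** Relative to an optimal quantizer, the algorithm asymptotically loses the factor

$$a(\varepsilon)\times\frac{I_\gamma^2I_{1-2\gamma}}{I_{1/3}^3}.$$

The first factor comes from the fluctuations of the gaps and is at most $9/4$. The second comes from the change of exponent. By Hölder's inequality it exceeds $1$ unless $f$ is constant.

The second factor is unbounded in $f$ for every fixed $\varepsilon$. Indeed, it is unchanged when $f$ is multiplied by a constant. For $f=1+h^3\mathbf 1_{[0,1/h]}$ with $h>1$, one has $I_{1/3}\le2$, $I_\gamma\ge1$ and $I_{1-2\gamma}\ge h^{2-6\gamma}$. It remains to smooth $f$ and let $h\to\infty$.

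## 6. Application: the length of the preliminary simulation

The Monte Carlo method of [1, Section 7.2] runs the chain for a while before evaluating each functional. The next result says how long this run must be for the point density to be correct.

**Theorem 3.** *(a) If $k_N/N^3\to\infty$, then $\sup_{x\in\Sigma_N}\mathbb E_x\Delta(X^{k_N})\to0$.*

*(b) For all $x\in\Sigma_N$ and $k\ge0$,*

$$\mathbb E_x\frac1N\sum_i(X_i^k-x_i)^2\le\frac{Ck\,\mathcal E(x)}N .$$

*In particular, if $\mathcal E(x)=O(N^{-2})$, then $o(N^3)$ iterations leave the point density of $x$ asymptotically unchanged.*

*Proof.* (a) We use the classical comparison of a monotone chain with its extreme starting points. We first check that a common input $\omega$ almost surely preserves the order $x\le x'$.

If $x_i\le\omega\le x_i'$, neither point crosses $\omega$, since $\varepsilon\le1$. If $\omega>x_i'$, the point $x_i$ moves only when $i=N$ or $\omega<(x_i+x_{i+1})/2$. In that case $x_i'$ moves too, by the same non-decreasing map. If $x_i'$ moves alone, it moves to the right. The case $\omega<x_i$ is symmetric.

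Hence the chain started from $\mathbf 1:=(1,\dots,1)$ dominates every other one, and its law is stochastically non-increasing in $k$. Set $t_N:=k_N/(2N^3)$, and let $\pi_N$ be the average over $t\in[0,t_N]$ of the laws of $x(t)$ started from $\mathbf 1$. This sequence is almost invariant, with $\epsilon_N\le2/t_N$.

The function $\Delta^+(x):=\max_i(H(x_i)-i/N)_+$ is non-decreasing and bounded by $1$. So, for every $x$,

$$\mathbb E_x\Delta^+(X^{k_N})\le\mathbb E_{\mathbf 1}\Delta^+(X^{k_N})\le\pi_N(\Delta^+)+\mathbb P\big(\mathrm{Poisson}(k_N/2)>k_N\big).$$

The right side tends to $0$ by Theorem 1. Starting from $(0,\dots,0)$ handles the negative part.

(b) With $s_i=H(x_i)$, Lemma 1(a) gives $PV_s-V_s\le CN^{-3}D(s)\le C\mathcal E(x)/N$ on all of $\Sigma_N$. Iterate this inequality and use $V_s(x)=0$. ∎

We can now answer the question of the introduction in terms of the quantities simulated in [1].

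**Corollary.** *Assume that $f$ is not constant, and let $x^*\in\Sigma_N$ be an optimal quantizer.*

*(a) If $k_N=o(N^3)$, the law of $X^{k_N}$ under $\mathbb P_{x^*}$ and $\nu_N$ are asymptotically singular.*

*(b) For $\delta>0$ small enough, the hitting time $T:=\min\{k:\max_i|X_i^k-x_i^*|\le\delta\}$ satisfies $T/N^3\to\infty$ in $\mathbb P_{\nu_N}$-probability.*

*Proof.* (a) By Theorem 3(b), the empirical measure of $X^{k_N}$ converges to $f^{1/3}/I_{1/3}$. Under $\nu_N$ it converges to the different density $f^\gamma/I_\gamma$.

(b) Since these densities differ, $V$ is bounded away from $0$ on the target set when $\delta$ is small and $N$ is large. Under $\mathbb P_{\nu_N}$, Theorem 1 gives $V(x(t))\to0$ in probability for each $t$. Apply (3) between the points of an arbitrarily fine grid of $[0,t]$. This yields $\sup_{u\le t}V(x(u))\to0$ in probability. The number of iterations made by time $t$ is equivalent to $tN^3$, and $t$ is arbitrary. ∎

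By Theorem 3(b), a shift-method average started from $x^*$ also reports the density $f^{1/3}/I_{1/3}$ during its first $o(N^3)$ iterations, although the stationary answer is $f^\gamma/I_\gamma$. This is a false convergence of the kind discussed in [1]. The corollary is asymptotic and concerns non-uniform inputs, so it makes no numerical prediction for their ten-point experiment.

## 7. Conclusion

A constant step changes the macroscopic distribution of the CLVQ points. The magnification exponent becomes $(2-\varepsilon)/(6-2\varepsilon)$, the loss in distortion is not bounded uniformly in $f$, and the new density is reached on the time scale $N^3$.

The exponent is explicit because it involves only the ratio $a_3/a_2$. We do not know a closed form for $a(\varepsilon)$ itself. The proof also depends on the ordering of the points, and we leave open whether a step-dependent power law holds in higher dimension.
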